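# STABLE PATHS IN INFINITE HORIZON CONTROL PROBLEMS: A SHORT JUSTIFICATION OF THE LINEAR-QUADRATIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of a theorem of Brunovský and Zákopčan on discrete time optimal control with $C^3$ data. Suppose that the undiscounted problem has a steady state extremal at which the Hessian of the Hamiltonian in state and control is negative definite and the linearized dynamics is stabilizable. This steady state persists for discount factors slightly below 1. The discounted problem, confined to a small neighborhood of it, has a unique optimal path from every sufficiently close initial state, and this path converges exponentially. The linear-quadratic approximation yields the linear term of the optimal feedback and the quadratic term of the value function. The proof rests on one invertible operator and one concavity inequality. Two nonsingularity hypotheses of the original theorem are not needed.

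*Key words and phrases.* Discounted optimal control; stable path; linear-quadratic approximation; inverse function theorem.

## 1. Introduction

Optimizing models of growth and of business cycles can seldom be solved explicitly. The usual remedy is to compute a steady state and to replace the model near it by one with linear dynamics and quadratic payoff. Brunovský and Zákopčan [6] proved that this procedure is correct for mild discounting, under hypotheses on the undiscounted problem alone. Our aim is a simpler proof of their result.

Let $X\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$ be open, let $f:X\times U\to\mathbb R$ and $F:X\times U\to\mathbb R^n$ be of class $C^3$, and let $0<\beta\le1$. A pair of sequences $(x,u)$ is *feasible* if

$$x_t\in X,\qquad u_t\in U,\qquad x_{t+1}=F(x_t,u_t)\qquad(t\ge0)\tag{1}$$

and the series

$$J(x,u)=\sum_{t=0}^\infty\beta^tf(x_t,u_t)\tag{2}$$

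converges. The *value* $V(x_0)$ is the supremum of $J$ over feasible pairs starting at $x_0$. A pair attaining it is *optimal*.

The proof in [6] first solves the linear-quadratic problem, using a diagonal compactness argument, an infinite horizon maximum principle, a normality argument and the spectrum of a symplectic matrix. It then applies the stable manifold theorem, verifies optimality by concavity, and expands the series (2) to second order.

Of these steps we keep only the verification by concavity. We regard the whole system of first order conditions as one equation in the unweighted space $\ell^2$. At $\beta=1$ its linearization is self-adjoint and is inverted by block elimination. The inverse function theorem then gives the stable path as a smooth function of the initial state. The concavity inequality shows both that this path is optimal and that its adjoint variable is $\nabla V$, which gives the expansion of $V$.

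Besides elementary Hilbert space theory we use only the contraction principle and the inverse and implicit function theorems for $C^2$ maps of Banach spaces [9, Ch. XIV]. The use of sequence spaces goes back to Irwin [8] and to Araujo and Scheinkman [1].

Section 2 contains the hypotheses and the two tools. They are applied to the linear-quadratic problem in Section 3 and to the nonlinear problem in Section 4, where the main theorem is proved. Section 5 compares the result with [6] and the method with earlier work.

## 2. The extremal steady state and a sufficient condition of optimality

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for Hilbert space and operator norms. The Hamiltonian is $H(x,u,\psi)=f(x,u)+\beta\psi^TF(x,u)$. An *extremal* is a sequence $(x_t,u_t,\psi_t)\in X\times U\times\mathbb R^n$, $t\ge0$, such that

$$\nabla_xH(x_t,u_t,\psi_{t+1})=\psi_t,\qquad \nabla_uH(x_t,u_t,\psi_{t+1})=0,\qquad F(x_t,u_t)=x_{t+1}.\tag{3}$$

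Every tail of an extremal is again an extremal. A constant extremal $(\bar x_\beta,\bar u_\beta,\bar\psi_\beta)$ is a *steady state*. With derivatives evaluated there, put

$$A_\beta=D_xF,\qquad B_\beta=D_uF,\qquad S_\beta=\begin{pmatrix}P_\beta&Q_\beta^T\\ Q_\beta&R_\beta\end{pmatrix}=D^2_{(x,u)}H .$$

The following hypotheses are in force throughout.

**H1:** There is a steady state $(\bar x_1,\bar u_1,\bar\psi_1)$ for $\beta=1$.

**H2:** $S_1$ is negative definite.

**H3:** $(A_1,B_1)$ is stabilizable, that is, $A_1+B_1G$ has spectral radius less than 1 for some matrix $G$.

H1 and H2 are the hypotheses Q2 and Q3 of [6]. H3 follows from the controllability hypothesis Q4 of [6] by the pole-shifting theorem [13, Ch. 5]. The nonsingularity hypotheses Q1 and Q5 of [6] are not assumed.

Let $E$ be a real Hilbert space and $\sigma$ a bounded operator on it. Matrices act on columns of elements of $E$ in the usual way, and $\sigma$ acts entrywise, so the two actions commute.

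**Proposition 2.1.** *If $\|\sigma\|\le1$, then the operator*

$$K(\sigma)=\begin{pmatrix}P_1&Q_1^T&A_1^T\sigma^*-I\\ Q_1&R_1&B_1^T\sigma^*\\ \sigma A_1-I&\sigma B_1&0\end{pmatrix}$$

*on $E^{2n+m}$ has a bounded inverse.*

*Proof.* We have $K(\sigma)=\begin{pmatrix}S_1&C^*\\ C&0\end{pmatrix}$ with $C(y,v)=\sigma(A_1y+B_1v)-y$. The operator $y\mapsto C(y,Gy)=\sigma(A_1+B_1G)y-y$ is invertible, because the Neumann series $\sum_i\sigma^i(A_1+B_1G)^i$ converges by H3. Thus $C$ has a bounded right inverse, and so $C^*$ is bounded below. By H2, the self-adjoint operator $-CS_1^{-1}C^*$ is then at least $cI$ for some $c>0$, hence invertible. Finally, the system $S_1w+C^*\mu=a$, $Cw=b$ is equivalent to

$$CS_1^{-1}C^*\mu=CS_1^{-1}a-b,\qquad w=S_1^{-1}(a-C^*\mu).\qquad\square$$

Take first $E=\mathbb R$ and $\sigma=1$. Then $K(1)$ is the Jacobian at $\beta=1$ of the steady state equations $(\nabla_xH-\psi,\ \nabla_uH,\ F-x)=0$. By the implicit function theorem, for $\beta$ near 1 there is a locally unique steady state $(\bar x_\beta,\bar u_\beta,\bar\psi_\beta)$, of class $C^2$ in $\beta$. We usually omit the subscript $\beta$ and work with the deviations

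$$z=(y,v,\mu)=(x-\bar x,\ u-\bar u,\ \psi-\bar\psi).$$

Now take $E=\ell^2$ and let $\sigma$ be the shift:

$$\sigma(a_0,a_1,\dots)=(0,a_0,a_1,\dots),\qquad \sigma^*(a_0,a_1,\dots)=(a_1,a_2,\dots).$$

Write $K=K(\sigma)$, and let $\mathcal B(r)$ be the open ball of radius $r$ about 0 in $E^{2n+m}$. The function

$$g(y,v,\mu)=(g^1,g^2,g^3)=(\nabla_xH-\bar\psi,\ \nabla_uH,\ F-\bar x),$$

with $H$ and $F$ evaluated at $(\bar x+y,\bar u+v,\bar\psi+\mu)$, is $C^2$ near $0\in\mathbb R^{2n+m}$ and vanishes at 0. Applying it to sequences term by term, define

$$\Phi_\beta(z)=\big(g^1(y,v,\sigma^*\mu)-\mu,\ \ g^2(y,v,\sigma^*\mu),\ \ \sigma g^3(y,v)-y\big).$$

The last component begins with $-y_0$. So for small $z\in E^{2n+m}$, the system (3) with the initial condition $y_0=\xi$ is the single equation

$$\Phi_\beta(z)=j\xi,\qquad\text{where } j\xi=\big(0,\ 0,\ (-\xi,0,0,\dots)\big).\tag{4}$$

**Proposition 2.2.** *There are $\beta_0\in(0,1)$, $\eta_0>0$ and $\kappa>1$ such that the following holds for $\beta_0<\beta\le1$.*

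*(a) If $|y|,|v|,|\mu|\le\eta_0$, then $(x,u)\in X\times U$ and $D^2_{(x,u)}H(x,u,\psi)$ is negative definite.*

*(b) $\Phi_\beta$ is a $C^2$ diffeomorphism of $\mathcal B(\eta_0)$ onto an open set containing $\mathcal B(\eta_0/\kappa)$, and $\|z\|\le\kappa\|\Phi_\beta(z)\|$ on $\mathcal B(\eta_0)$.*

*Proof.* By H2 and continuity, (a) holds whenever $1-\beta_0$ and $\eta_0$ are small.

For $a$ and $a+e$ in the closed $\eta_0$-ball of $\mathbb R^{2n+m}$ we have

$$|g(a)|\le c|a|,\qquad |g(a+e)-g(a)-Dg(a)e|\le c|e|^2,$$

$$|Dg(a+e)-Dg(a)-D^2g(a)e|\le\omega(|e|)|e|,\qquad |D^2g(a+e)-D^2g(a)|\le\omega(|e|),$$

where $c$ is a constant and $\omega$ is the modulus of continuity of $D^2g$. Since $\sup_t|e_t|\le\|e\|$ for every sequence $e$, the same inequalities hold in $\ell^2$ when $g$, $Dg$ and $D^2g$ are applied termwise. Hence $\Phi_\beta$ is $C^2$ on $\mathcal B(\eta_0)$ and is differentiated termwise. In particular $D\Phi_1(0)=K$.

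Fix $\kappa>\max(1,2\|K^{-1}\|)$. As $(\beta,z)\to(1,0)$, the matrices $Dg_\beta(y_t,v_t,\mu_{t+1})$ tend to $Dg_1(0)$ uniformly in $t$. We may therefore choose $\beta_0$ and $\eta_0$ so that $\|D\Phi_\beta(z)-K\|\le1/\kappa$ on $\mathcal B(\eta_0)$. Then every $D\Phi_\beta(z)$ is invertible.

The solutions of $\Phi_\beta(z)=b$ are the fixed points of $\Theta(z)=z-K^{-1}(\Phi_\beta(z)-b)$. This map has Lipschitz constant at most $\frac12$ on $\mathcal B(\eta_0)$, and $\|\Theta(z)\|\le\frac12\|z\|+\frac\kappa2\|b\|$. So there is at most one solution, and it satisfies $\|z\|\le\kappa\|b\|$. If $\kappa\|b\|<\eta_0$, a solution exists by the contraction principle in the closed ball of radius $\kappa\|b\|$. By the inverse function theorem the image of $\Phi_\beta$ is open and the inverse is $C^2$. $\square$

The second tool is Mangasarian's sufficiency argument [10], a version of which also appears in [6]. We allow the two initial states to differ.

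**Proposition 2.3.** *Consider any problem (1), (2) in which $X$ and $U$ are convex and $\beta^tx_t\to0$ along all feasible pairs. Let $(\hat x,\hat u,\hat\psi)$ be an extremal such that $(\hat x,\hat u)$ is feasible, $\hat\psi$ is bounded, and each $H(\cdot,\cdot,\hat\psi_t)$ is strictly concave on $X\times U$. Then every feasible pair satisfies*

$$J(x,u)\le J(\hat x,\hat u)+\hat\psi_0^T(x_0-\hat x_0),\tag{5}$$

*with equality only if $(x,u)=(\hat x,\hat u)$. Consequently $(\hat x,\hat u)$ is the unique optimal pair starting at $\hat x_0$, and $\nabla V(\hat x_0)=\hat\psi_0$ if $V$ is differentiable at $\hat x_0$.*

*Proof.* By (3), the gradient of $H(\cdot,\cdot,\hat\psi_{t+1})$ at $(\hat x_t,\hat u_t)$ is $(\hat\psi_t,0)$. Concavity gives

$$f(x_t,u_t)-f(\hat x_t,\hat u_t)\le\hat\psi_t^T(x_t-\hat x_t)-\beta\hat\psi_{t+1}^T(x_{t+1}-\hat x_{t+1}),$$

with strict inequality unless $(x_t,u_t)=(\hat x_t,\hat u_t)$. Multiply by $\beta^t$ and sum. The right side telescopes and its boundary term tends to zero, which proves (5) and the case of equality.

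Taking $x_0=\hat x_0$ gives optimality and uniqueness. Taking suprema in (5) shows that $V(x_0)-\hat\psi_0^Tx_0$ is maximal at $\hat x_0$, which gives the last claim. $\square$

## 3. The linear-quadratic problem

The linear-quadratic approximation is the problem (1), (2) with state $y\in\mathbb R^n$, control $v\in\mathbb R^m$ and

$$F^{lq}(y,v)=Ay+Bv,\qquad f^{lq}(y,v)=\tfrac12y^TPy+v^TQy+\tfrac12v^TRv.$$

Its value function is denoted by $V^{lq}$. Its extremals are the solutions of

$$Py_t+Q^Tv_t+\beta A^T\mu_{t+1}=\mu_t,\qquad Qy_t+Rv_t+\beta B^T\mu_{t+1}=0,\qquad Ay_t+Bv_t=y_{t+1}.\tag{6}$$

**Theorem 3.1.** *Assume H1–H3 and let $\beta_0<\beta\le1$. For every $\xi\in\mathbb R^n$, the system (6) has exactly one square summable solution with $y_0=\xi$, namely*

$$z^{lq}(\xi)=D\Phi_\beta(0)^{-1}j\xi.\tag{7}$$

*Its components $(y,v)$ form the unique optimal pair starting at $\xi$. There are matrices $Z$ and $L$, independent of $\xi$, such that $v_t=Zy_t$ and $\mu_t=Ly_t$ along this solution, and $V^{lq}(\xi)=\frac12\xi^TL\xi$.*

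*Proof.* In $\ell^2$, the system (6) with $y_0=\xi$ reads $D\Phi_\beta(0)z=j\xi$. This gives (7). Define $Z$ and $L$ by $z_0^{lq}(\xi)=(\xi,Z\xi,L\xi)$. By uniqueness, the tail of $z^{lq}(\xi)$ from time $t$ is $z^{lq}(y_t)$. Hence $v_t=Zy_t$ and $\mu_t=Ly_t$.

Square summable pairs obeying the dynamics are feasible. Since $S$ is negative definite, the Hamiltonian is strictly concave, and every feasible pair has $\sum\beta^t|y_t|^2<\infty$, so $\beta^ty_t\to0$. Thus Proposition 2.3 gives optimality and uniqueness. As $z^{lq}$ is linear in $\xi$, the function $V^{lq}$ is a quadratic form. Its gradient is $L\xi$, again by Proposition 2.3. $\square$

## 4. The nonlinear problem

As in [6], we now take $\beta<1$ and confine the problem to a neighborhood of the steady state. The *local problem of radius $\eta$* is (1), (2) with $X$ and $U$ replaced by the open balls of radius $\eta$ about $\bar x$ and $\bar u$. In this section $V$ is its value function. The constants $\beta_0,\eta_0,\kappa$ are those of Proposition 2.2, and $\lambda=(1-\kappa^{-2})^{1/2}<1$. The $O$-terms refer to a fixed $\beta$ and to arguments tending to 0.

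**Theorem 4.1.** *Assume H1–H3, and let $\beta_0<\beta<1$ and $0<\eta\le\eta_0$. There are an open set $N\subseteq\mathbb R^n$ containing the ball $|\xi|<\eta/\kappa$, and $C^2$ maps $k:N\to\mathbb R^m$ and $h:N\to\mathbb R^n$, with the following properties.*

*(i) For each $\xi\in N$ there is exactly one extremal $(\hat x,\hat u,\hat\psi)$ with $\hat x_0=\bar x+\xi$ whose deviations $\hat z(\xi)=(\hat y,\hat v,\hat\mu)$ satisfy $|\hat y_t|,|\hat v_t|,|\hat\mu_t|<\eta$ for all $t$. The pair $(\hat x,\hat u)$ is the unique optimal pair from $\bar x+\xi$ in the local problem of radius $\eta$.*

*(ii) This extremal satisfies*

$$|\hat z_t(\xi)|\le\kappa\lambda^t|\xi|,\qquad \|\hat z(\xi)-z^{lq}(\xi)\|=O(|\xi|^2).$$

*(iii) For all $t$ one has $\hat y_t\in N$, $\hat v_t=k(\hat y_t)$ and $\hat\mu_t=h(\hat y_t)$. Moreover*

$$k(y)=Zy+O(|y|^2),\qquad h(y)=Ly+O(|y|^2),\qquad \hat y_{t+1}=(A+BZ)\hat y_t+O(|\hat y_t|^2).$$

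*(iv) $V$ is $C^3$ on $\bar x+N$, and*

$$V(\bar x+\xi)=\frac{f(\bar x,\bar u)}{1-\beta}+\bar\psi^T\xi+V^{lq}(\xi)+O(|\xi|^3).$$

*Proof.* Define $N$, $\hat z$, $k$ and $h$ by

$$N=\{\xi:\ j\xi\in\Phi_\beta(\mathcal B(\eta))\},\qquad \hat z(\xi)=\Phi_\beta^{-1}(j\xi),\qquad \hat z_0(\xi)=(\xi,k(\xi),h(\xi)).$$

By Proposition 2.2, $N$ is open and contains the stated ball, $\hat z$ is $C^2$, and $\|\hat z(\xi)\|\le\kappa|\xi|$. By (4), $\hat z(\xi)$ is the only element of $\mathcal B(\eta)$ that represents an extremal with $y_0=\xi$.

*Approximation.* We have $\hat z(0)=0$, and $D\hat z(0)\xi=z^{lq}(\xi)$ by (7). Taylor's formula gives the second estimate in (ii). Its term $t=0$ gives the expansions of $k$ and $h$.

*Feedback and decay.* The tail $\sigma^*\hat z(\xi)$ lies in $\mathcal B(\eta)$ and represents an extremal with initial deviation $\hat y_1$. Hence $\hat y_1\in N$ and $\sigma^*\hat z(\xi)=\hat z(\hat y_1)$. By induction, $\hat y_t\in N$ and $\hat z_t(\xi)=\hat z_0(\hat y_t)$ for all $t$. Together with $\hat y_{t+1}=F(\bar x+\hat y_t,\bar u+k(\hat y_t))-\bar x$, this proves (iii). Furthermore,

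$$\|\hat z(\hat y_1)\|^2=\|\hat z(\xi)\|^2-|\hat z_0(\xi)|^2\le\|\hat z(\xi)\|^2-|\xi|^2\le\lambda^2\|\hat z(\xi)\|^2.$$

Iteration gives $|\hat z_t(\xi)|\le\|\hat z(\hat y_t)\|\le\kappa\lambda^t|\xi|$, which completes (ii).

*Optimality and value.* In the local problem the states, $f$ and $Df$ are bounded, and $\beta<1$. By Proposition 2.2(a), Proposition 2.3 therefore applies to every extremal with $|y_t|,|v_t|,|\mu_t|<\eta$ for all $t$. In particular $(\hat x,\hat u)$ is the unique optimal pair, and

$$V(\bar x+\xi)=\sum_{t=0}^\infty\beta^tf\big(\bar x+\hat y_t(\xi),\ \bar u+\hat v_t(\xi)\big).$$

Since $|D\hat z_t(\xi)|\le\|D\hat z(\xi)\|$, the differentiated series converges locally uniformly on $N$. So $V$ is differentiable on $\bar x+N$, and Proposition 2.3 yields

$$\nabla V(\bar x+\xi)=\bar\psi+h(\xi).$$

Thus $V$ is $C^3$, with $V(\bar x)=f(\bar x,\bar u)/(1-\beta)$, $\nabla V(\bar x)=\bar\psi$ and $D^2V(\bar x)=L$. Taylor's formula and Theorem 3.1 give (iv).

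*Uniqueness of the extremal.* Let $(x,u,\psi)$ be any extremal as in (i). By Proposition 2.3 it is optimal, so $(x,u)=(\hat x,\hat u)$. The same proposition, applied to its tails, gives $\psi_t=\nabla V(\hat x_t)=\hat\psi_t$. This completes (i). $\square$

## 5. Concluding remarks

Theorem 4.1 contains Theorems 4.1 and 4.2 of [6], together with Corollary 4.2 and Proposition 4.2 there. The feedback and the value function are stated in [6] to be $C^1$ and $C^2$; here each has one more derivative. The constants $\eta_0,\kappa,\lambda$ do not depend on $\beta$. Since $D_xF$ may be singular, models in the reduced form $x_{t+1}=u_t$ are covered. As in [6], the Hessian must be definite, and optimality in the nonlinear problem is asserted only among paths that stay near the steady state.

The matrices $L$ and $Z$ are described in [6] spectrally, under the extra hypothesis Q5. It makes $\mathbf A=A-BR^{-1}Q$ nonsingular for $\beta$ near 1. To see that the descriptions agree, put $\mathbf P=P-Q^TR^{-1}Q$. The first two equations of (6) become

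$$v_t=-R^{-1}(Qy_t+\beta B^T\mu_{t+1}),\qquad \beta\mu_{t+1}=(\mathbf A^T)^{-1}(\mu_t-\mathbf Py_t).$$

So (6) is a linear recursion $(y_{t+1},\mu_{t+1})=M_\beta(y_t,\mu_t)$. A solution of such a recursion tends to zero exactly when it is square summable. By Theorem 3.1 the stable subspace of $M_\beta$ is therefore the graph of $L$, which is how $L$ is defined in [6]. Setting $t=0$ gives

$$Z=-R^{-1}\big[Q+B^T(\mathbf A^T)^{-1}(L-\mathbf P)\big],$$

which is formula (67) of [6].

The saddle point property of $M_1$ was not used above, but it also follows. An eigenvalue $e^{i\theta}$ would give a nonzero solution $z_t=e^{i\theta t}z_0$ of (6) for $\beta=1$. Then $K(\sigma)z_0=0$, where $E=\mathbb C$ is viewed as a real plane and $\sigma$ is multiplication by $e^{-i\theta}$. This contradicts Proposition 2.1. Hence $n$ eigenvalues lie inside the unit circle and $n$ outside.

The choice of space is what makes the proof short. In the norm with weights $\beta^t$, which (2) suggests, small sequences need not be bounded, so $\Phi_\beta$ need not be defined on any ball. In the supremum norm $\Phi_\beta$ is smooth, but there is no inner product through which H2 can act. The unweighted $\ell^2$ norm avoids both difficulties at $\beta=1$, and the discount is then a small perturbation.

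The individual ideas have precedents. Irwin [8] proved the stable manifold theorem by solving an equation in a space of sequences. For optimal growth, Araujo and Scheinkman [1] applied the implicit function theorem to bounded sequences under a dominant diagonal condition, and Blot and Crettez [3] applied it to null sequences. Closest to our method are the papers of Breiten, Kunisch and Pfeiffer [4] and of Shin and Zavala [12]. The first applies the inverse function theorem to the optimality system of an undiscounted bilinear problem in continuous time. The second treats finite horizons and derives uniform regularity of the optimality system from controllability and observability. Proposition 2.1 is an easy case of the standard invertibility criterion for saddle point operators (Brezzi [5]). The identification of the adjoint variable with $\nabla V$ is the envelope principle (cf. Benveniste and Scheinkman [2]), and the passage from square summability to exponential decay is in the spirit of Datko [7]. For undiscounted problems without linear terms, Navasca [11] had already dispensed with invertibility of the dynamics, by means of the Riccati equation and an extension of the stable manifold theorem.

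The contribution of this paper is to combine these ideas so that the theorem of [6] needs no maximum principle, compactness argument for existence, Riccati equation, spectral splitting or invariant manifold theorem.

## References

1. Araujo A. and Scheinkman J. A., *Smoothness, comparative dynamics, and the turnpike property*, Econometrica **45** (1977), 601–620.
2. Benveniste L. M. and Scheinkman J. A., *On the differentiability of the value function in dynamic models of economics*, Econometrica **47** (1979), 727–732.
3. Blot J. and Crettez B., *On the smoothness of optimal paths II: some local turnpike results*, Decisions in Economics and Finance **30** (2007), 137–150.
4. Breiten T., Kunisch K. and Pfeiffer L., *Infinite-horizon bilinear optimal control problems: sensitivity analysis and polynomial feedback laws*, SIAM J. Control Optim. **56** (2018), 3184–3214.
5. Brezzi F., *On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers*, RAIRO Anal. Numér. **8** (1974), 129–151.
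6. Brunovský P. and Zákopčan M., *Equilibria and stable paths in infinite horizon nonlinear control problems: the linear-quadratic approximation*, Acta Math. Univ. Comenianae **84** (2015), 79–96.
7. Datko R., *Extending a theorem of A. M. Liapunov to Hilbert space*, J. Math. Anal. Appl. **32** (1970), 610–616.
8. Irwin M. C., *On the stable manifold theorem*, Bull. London Math. Soc. **2** (1970), 196–198.
9. Lang S., *Real and Functional Analysis*, 3rd ed., Springer, New York 1993.
10. Mangasarian O. L., *Sufficient conditions for the optimal control of nonlinear systems*, SIAM J. Control **4** (1966), 139–152.
11. Navasca C., *Local stable manifold for the bidirectional discrete-time dynamics*, arXiv:math/0309026 (2003).
12. Shin S. and Zavala V. M., *Controllability and observability imply exponential decay of sensitivity in dynamic optimization*, arXiv:2101.06350 (2021).
13. Sontag E. D., *Mathematical Control Theory*, 2nd ed., Springer, New York 1998.
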